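\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\Fn}{\mathbb{F}_{n}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\op}{\mathrm{o}_{\mathsf{P}}(1)}
\newcommand{\Op}{\mathrm{O}_{\mathsf{P}}(1)}

\title{\textbf{Trimmed Two Stage Least Squares\\ without Chaining}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical researchers often check an instrumental variables regression by deleting
the observations with large residuals and running two stage least squares (2SLS)
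again. The theory of this procedure in Jiao (2026) rests on a stochastic expansion
of the updated estimators that is uniform in the cut-off. We give a short
self-contained proof of that expansion. Uniformity in the cut-off comes from
L\'evy's inequality for a random walk, and uniformity in the initial estimator comes
from monotonicity. No chaining, entropy bound or exponential inequality is used.
The assumptions are weaker than the original ones: the instruments need two moments
instead of nine, and the densities need not be differentiable. The Gaussian limits,
the Hausman-type test and the fixed point of the iterated procedure follow. Unbounded
iteration requires the contraction condition that the original proofs also use, and
an example shows that this condition cannot be omitted.

\bigskip
\noindent
\textbf{JEL Classification:} C26, C36. \\
\textbf{Keywords:} Trimmed 2SLS; Huber-skip estimator; Marked empirical processes;
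Symmetrization; Monotonicity.
\end{abstract}

\section{Introduction}

Applied economists routinely ask whether an instrumental variables estimate survives
the removal of a few unusual observations. A typical check, used for instance by
Acemoglu et al.\ (2019), discards the observations whose standardised residuals exceed
a cut-off $c$ and recomputes 2SLS. The discarded set depends on the first estimate, so
the usual standard errors do not apply to the second. Jiao (2026) supplied the missing
asymptotic theory. We attach the letter J to the numbers of statements in that paper.
Its main theorem, Theorem J3.2, expands the updated estimators of the coefficient and
the scale in terms of the previous ones, uniformly in $c$. Its limit distributions,
test and fixed point are deduced from this expansion. The present paper makes three
contributions.

First, we prove Theorem J3.2 by elementary means. Apart from the law of large numbers
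and dominated convergence, the only probabilistic result quoted is L\'evy's maximal
inequality. We then deduce the other theorems of \S J3.

Second, the proof needs less. Two moments of the instruments and first stage errors
and four moments of the structural error are enough, together with a continuous
conditional density that has an integrable envelope. These conditions are implied by
Assumption J3.1. They also cover correlated normal errors, which that assumption as
written excludes.

Third, we clarify the role of contraction. The results in \S J3 that let the number of
iterations grow are proved there from the condition (J3.1), which Remark J3.2 presents
as a consequence of Assumption J3.1. It is in fact a separate hypothesis, and Theorems
J3.3 and J3.5 can fail without it. It holds for normal and $t$ errors, and it is not
needed for any fixed number of iterations.

The theory of trimming was first developed for ordinary regression. Bickel (1975)
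studied one-step estimators, Johansen and Nielsen (2009, 2013) treated the one-step
Huber-skip estimator and its iteration, and Jiao and Nielsen (2017) let the cut-off
vary. The induction by which we pass from one step to many is that of Johansen and
Nielsen (2013). Kaji (2019) approaches outlier robustness checks differently, through
$L$-statistics and the bootstrap.

The closest earlier proof is that of Jiao (2026). It builds on the weighted and marked
empirical processes of Koul and Ossiander (1994), Johansen and Nielsen (2016) and
Berenguer-Rico, Johansen and Nielsen (2019). It uses iterated exponential martingale
inequalities on grids that grow with the sample, separate chaining arguments for the
coefficient and the scale, and a dyadic argument for tightness. For the expansion of
the scale estimator it refers to a paper by Jiao and Kurle, which we have not seen.
As the data are i.i.d., one could instead appeal to the central limit theorem for
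Vapnik--Chervonenkis classes (van der Vaart and Wellner, 1996), but this only moves the
chaining into the quoted theorem.

Our argument has two steps. When the estimation error is held fixed, the retained
sets are nested in $c$. After attaching random signs and sorting the observations, the
process indexed by $c$ is therefore a random walk. L\'evy's inequality, applied on one
partition that does not depend on the sample size, then gives both tightness and the
negligibility of the estimation error in the centred process. Next, after splitting
the variables into positive and negative parts, each tail of the trimmed sum is
monotone in every coordinate of the estimation error. Convergence at each fixed error
is therefore uniform on bounded sets.

Both devices are classical. Symmetrization and L\'evy's inequality were applied to
weighted empirical distribution functions by Marcus and Zinn (1984). Monotonicity has
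been used to obtain uniform asymptotic linearity by Jure\v{c}kov\'a (1969) and Bickel
(1975); see also Koul (2002). Weak convergence of marked empirical processes under a
second moment is known as well; see Stute (1997). Our contribution is to show that
these two devices suffice for the theory of trimmed 2SLS.

In what follows, \S\ref{sec:model} describes the model and the algorithms,
\S\ref{sec:main} states the main results, \S\ref{sec:ep} states three lemmas on
empirical processes, and \S\ref{sec:conclusion} concludes. The lemmas are proved in
Appendix \ref{app:ep} and the main results in Appendix \ref{app:main}. Appendix
\ref{app:assumptions} compares the assumptions.

\section{Model and the trimming procedure} \label{sec:model}

We fix the notation and then recall the algorithms.

\subsection{Model}

Let $(z_i,u_i,r_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(z,u,r)$. We observe
$(y_i,x_i,z_i)$, where
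\[
y_i=x_i'\beta+u_i,\qquad x_i=\Pi'z_i+r_i\in\mathbb{R}^{d_x},\qquad \E u^2=\sigma^2>0.
\]
Sample averages are written as $\Pn$, so that $\Pn zu=n^{-1}\sum_{i=1}^n z_iu_i$. Put
$M_{zz}=\E zz'$ and $M=\Pi'M_{zz}\Pi$. Let $\f(t|r)$ be the conditional density of
$u/\sigma$ given $r$, and $\f(t)=\E\f(t|r)$ its marginal density. For $c>0$ define
\begin{gather*}
\psi_c=\int_{-c}^{c}\f(t)\,dt,\qquad
\tau_c=\int_{-c}^{c}t^2\f(t)\,dt,\qquad
\varsigma_c^2=\frac{\tau_c}{\psi_c},\\
\omega_c=\E\Big\{r\frac{u}{\sigma}1_{(|u|\le\sigma c)}\Big\},\qquad
\zeta_c=\frac{\E[r\{\f(c|r)-\f(-c|r)\}]}{\f(c)}.
\end{gather*}
Our $\tau_c$, $\omega_c$, $\zeta_c$ are the quantities $\tau_2^c$,
$\Sigma^{1/2}\omega_c$, $\Sigma^{1/2}\zeta_c^-$ of Jiao (2026). The Euclidean and
spectral norms are denoted by $|\cdot|$, and $C$ is a constant that may change from line
to line. Probabilities are outer probabilities where measurability is in question.

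\subsection{Algorithms}

Given indicators $v_i$ of the retained observations, the trimmed 2SLS estimators are
\begin{equation} \label{update}
\begin{gathered}
\widehat\Pi=(\Pn zz'v)^{-1}\Pn zx'v,\qquad
\widehat\beta=\{\widehat\Pi'(\Pn zz'v)\widehat\Pi\}^{-1}\widehat\Pi'\,\Pn zyv,\\
\widehat\sigma^2=\frac{\Pn(y-x'\widehat\beta)^2v}{\varsigma_c^2\,\Pn v}.
\end{gathered}
\end{equation}
Setting $v_i=1$ and replacing $\varsigma_c$ by $1$ gives ordinary 2SLS
$(\widetilde\beta,\widetilde\sigma)$.

\begin{algorithm} \label{alg}
\textbf{(Iterated 2SLS).} Start from $\widehat\beta_c^{(0)}$, $\widehat\sigma_c^{(0)}$.
For $m=0,1,\ldots$, obtain $\widehat\Pi_c^{(m+1)}$, $\widehat\beta_c^{(m+1)}$,
$\widehat\sigma_c^{(m+1)}$ from \eqref{update} with
$v_i=1_{(|y_i-x_i'\widehat\beta_c^{(m)}|\le\widehat\sigma_c^{(m)}c)}$.
\end{algorithm}

\emph{Robustified 2SLS} starts from $(\widetilde\beta,\widetilde\sigma)$.
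\emph{Saturated 2SLS} computes ordinary 2SLS on each of two prespecified halves of the
sample. In its first update the indicators on each half use the estimates from the
other half, and it then continues as Algorithm \ref{alg}.

\section{The main results} \label{sec:main}

The assumptions come first. They are followed by the one-step expansion, its iteration,
and the limit distributions.

\subsection{Assumptions}

Fix a lower bound $c_+>0$ for the cut-off.

\begin{assumption} \label{ass}
Suppose that \\
$(i)$ $z$ is independent of $(u,r)$, $\E z=0$, $\E(u^4+|z|^2+|r|^2)<\infty$,
$M_{zz}>0$ and $\operatorname{rank}\Pi=d_x$; \\
$(ii)$ $\f$ is symmetric and positive; \\
$(iii)$ $\f(t|r)$ is continuous in $t$, and $H=\sup_{|t|\ge c_+/2}t^4\f(t|r)$ satisfies
$\E\{(1+|r|)H\}<\infty$.
\end{assumption}

\begin{remark} \label{rem:assumptions}
In the model of \S J2.1, Assumption J3.1$(i)$--$(iv)$ implies Assumption \ref{ass} for
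every $c_+>0$, with $H$ bounded. Our conditions on the errors also hold when $(u,r)$ is
centred nonsingular normal, whereas Assumption J3.1$(iii)$ then fails unless $u$ and
$r$ are uncorrelated. See Appendix \ref{app:assumptions}.
\end{remark}

\subsection{Asymptotics of Algorithm \ref{alg}}

For $\theta=(b',a)'$, run one step of the algorithm from $\beta+n^{-1/2}b$ and
$\sigma+n^{-1/2}a$. Denote the output by $\Pi^\dagger$, $\beta+n^{-1/2}b^\dagger$ and
$\sigma+n^{-1/2}a^\dagger$. Introduce the kernels and coefficients
\begin{gather*}
K_n(c)=M^{-1}\Pi'\,n^{1/2}\Pn zu1_{(|u|\le\sigma c)},\qquad
L_n(c)=\frac{\sigma}{2}\,n^{1/2}\Pn\Big(\frac{u^2}{\sigma^2}-\varsigma_c^2\Big)
1_{(|u|\le\sigma c)},\\
\rho_c=\frac{2c\f(c)}{\psi_c},\qquad
\lambda_c=\frac{c(c^2-\varsigma_c^2)\f(c)}{\tau_c},\qquad
\mu_c=\frac{\f(c)}{\tau_c}\Big(\frac{c^2-\varsigma_c^2}{2}\zeta_c
-\frac{2c}{\psi_c}\omega_c\Big).
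\end{gather*}
Both $\rho_c$ and $\lambda_c$ are nonnegative. The main theorem is the following.

\begin{theorem} \label{thm:onestep}
Suppose Assumption \ref{ass} holds, and let $B>0$. With probability tending to one, the
update is defined for all $|\theta|\le B$ and $c\in[c_+,\infty)$. Uniformly over these
values, $\Pi^\dagger=\Pi+\op$ and
\begin{align}
b^\dagger&=\rho_cb+\frac{K_n(c)}{\psi_c}+\op, \label{bstep}\\
a^\dagger&=\lambda_ca+\mu_c'b+\frac{L_n(c)}{\tau_c}
-\frac{\omega_c'K_n(c)}{\psi_c\tau_c}+\op. \label{astep}
\end{align}
Moreover, $\rho_c,\lambda_c,\mu_c,\omega_c,\psi_c^{-1},\tau_c^{-1}$ are bounded and the
kernels are $\Op$, uniformly in $c\ge c_+$.
\end{theorem}

\begin{remark}
Uniformity in $\theta$ allows us to substitute any estimation error that is $\Op$,
however it depends on the data and on $c$. Since the kernels are uniformly $\Op$, we
may also replace $M$ by $\Pi'(\Pn zz')\Pi$. This gives Theorems J3.1 and J3.2.
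\end{remark}

Write \eqref{bstep}, \eqref{astep} as $\theta^\dagger=\Gamma_c\theta+\Lambda_n(c)+\op$,
where $\Lambda_n(c)$ collects the kernel terms. The matrix $\Gamma_c$ is triangular, and
for $l\ge1$
\begin{equation} \label{powers}
\Gamma_c^l=\begin{pmatrix}\rho_c^lI_{d_x}&0\\[2pt]
\mu_c'\sum_{j=0}^{l-1}\rho_c^{l-1-j}\lambda_c^j&\lambda_c^l\end{pmatrix}.
\end{equation}
The contraction condition (J3.1) is
\begin{equation} \label{contraction}
q=\sup_{c\ge c_+}\max(\rho_c,\lambda_c)<1.
\end{equation}
When it holds, the linear recursion has the fixed point
$\widehat\theta_c^{(*)}=(I-\Gamma_c)^{-1}\Lambda_n(c)$, with components
\[
\widehat b_c^{(*)}=\frac{K_n(c)}{\psi_c-2c\f(c)},\qquad
\widehat a_c^{(*)}=\frac{L_n(c)+\{\tfrac12(c^2-\varsigma_c^2)\f(c)\zeta_c-\omega_c\}'\,
\widehat b_c^{(*)}}{\tau_c-c(c^2-\varsigma_c^2)\f(c)}.
\]
Put $\widehat\beta_c^{(*)}=\beta+n^{-1/2}\widehat b_c^{(*)}$, and let
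$\widehat\theta_c^{(m)}$ stack $n^{1/2}(\widehat\beta_c^{(m)}-\beta)$ and
$n^{1/2}(\widehat\sigma_c^{(m)}-\sigma)$.

\begin{theorem} \label{thm:iteration}
Consider Algorithm \ref{alg} under Assumption \ref{ass}, with
$\sup_{c\ge c_+}|\widehat\theta_c^{(0)}|=\Op$. For each $m\ge1$, uniformly in $c\ge c_+$,
we have $\widehat\theta_c^{(m)}=\Op$, $\widehat\Pi_c^{(m)}=\Pi+\op$ and
\begin{equation} \label{mstep}
\widehat\theta_c^{(m)}=\Gamma_c^m\widehat\theta_c^{(0)}
+\sum_{l=0}^{m-1}\Gamma_c^l\Lambda_n(c)+\op.
\end{equation}
Under \eqref{contraction} these statements are also uniform in $m$, and for every
$\delta>0$
\[
\lim_{m_0\to\infty}\limsup_{n\to\infty}
\Prob\Big(\sup_{m\ge m_0}\sup_{c\ge c_+}
|\widehat\theta_c^{(m)}-\widehat\theta_c^{(*)}|>\delta\Big)=0.
\]
\end{theorem}

Theorem J3.4 is \eqref{mstep} written out by means of \eqref{powers}. The second part
gives Theorems J3.3 and J3.5 and Corollary J3.1.

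\begin{remark} \label{rem:contraction}
Condition \eqref{contraction} holds whenever $c_+$ is large enough, and it holds for
every $c_+>0$ if $\f$ is a normal or $t$ density. There are, however, models satisfying
Assumption J3.1 in which \eqref{contraction} and the conclusions of Theorems J3.3 and
J3.5 all fail for $c_+\le1/2$. See Appendix \ref{app:assumptions}.
\end{remark}

\subsection{Weak convergence and the Hausman-type test}

Let $\gamma_c^{(m)}=\psi_c^{-1}\sum_{l=0}^{m-1}\rho_c^l$ and
$\mathsf{V}_c(\alpha,\gamma)=(\alpha^2+2\tau_c\alpha\gamma+\tau_c\gamma^2)\sigma^2M^{-1}$.
The last theorem contains Theorems J3.6--J3.9 and their corollaries.

\begin{theorem} \label{thm:weak}
Consider Robustified or Saturated 2SLS under Assumption \ref{ass}, and let $m\ge1$. Then
$n^{1/2}(\widetilde\beta-\beta)=K_n(\infty)+\op$ and, uniformly in $c\ge c_+$,
\begin{equation} \label{linear}
n^{1/2}(\widehat\beta_c^{(m)}-\beta)=\rho_c^mK_n(\infty)+\gamma_c^{(m)}K_n(c)+\op.
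\end{equation}
The processes $n^{1/2}(\widehat\beta_c^{(m)}-\beta)$ and
$n^{1/2}(\widehat\beta_c^{(m)}-\widetilde\beta)$ converge weakly, in the uniform norm on
$[c_+,\infty)$, to centred Gaussian processes with variances
$\mathsf{V}_c(\rho_c^m,\gamma_c^{(m)})$ and $\mathsf{V}_c(\rho_c^m-1,\gamma_c^{(m)})$.
For each $c$,
\[
n(\widehat\beta_c^{(m)}-\widetilde\beta)'\,
\mathsf{V}_c(\rho_c^m-1,\gamma_c^{(m)})^{-1}
(\widehat\beta_c^{(m)}-\widetilde\beta)\overset{\mathsf{D}}{\to}\chi^2_{d_x},
\]
also when $\sigma^2$ and $M$ are estimated by $\widehat\sigma^2$ and
$\widehat\Pi'(\Pn zz'v)\widehat\Pi/\Pn v$ from an update of the algorithm. Under
\eqref{contraction}, the same holds for $\widehat\beta_c^{(*)}$ with $\rho_c^m$ replaced
by $0$ and $\gamma_c^{(m)}$ by $\{\psi_c-2c\f(c)\}^{-1}$.
\end{theorem}

\section{Weighted and marked empirical process} \label{sec:ep}

We state a general lemma, then an expansion for one tail, and finally the expansions
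for two tails that enter \eqref{update}.

\subsection{Uniformity in the cut-off}

For real measurable functions $W$, $T$ of one observation, define
\[
\Fn(T,t)=n^{1/2}(\Pn-\E)W1_{(T\le t)},\qquad -\infty\le t\le\infty.
\]
The dependence between $W$ and $T$ is unrestricted, so endogeneity plays no role here.

\begin{lemma} \label{lem:walk}
Suppose $\E W^2<\infty$, $T$ has a continuous distribution function, and the functions
$T_n$ converge to $T$ almost surely. Then \\
$(a)$ $\sup_t|\Fn(T,t)|=\Op$; \\
$(b)$ $\sup_t|\Fn(T_n,t)-\Fn(T,t)|=\op$; \\
$(c)$ $\Fn(T,\cdot)$ converges weakly in the uniform norm to a centred Gaussian process,
jointly for finitely many choices of $W$.
\end{lemma}

\subsection{One-sided and two-sided expansions}

In the next two lemmas, Assumption \ref{ass} holds with $\sigma=1$, and all remainders
are uniform in $|\theta|\le B$ and $c\ge c_+$, for any given $B>0$.

\begin{lemma} \label{lem:onesided}
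Let $w$ be a real function of $z$ with $\E w^2<\infty$, and let $p\in\{0,1,2\}$. Write
$\Delta=ac+x'b$. Then
\[
n^{1/2}\Pn wu^p\{1_{(u\le c+n^{-1/2}\Delta)}-1_{(u\le c)}\}
=c^p\,\E\{w\Delta\f(c|r)\}+\op.
\]
\end{lemma}

The update from $\theta$ uses the indicator $v$ below, and $v_0$ is its value at
$\theta=0$:
\[
v=1_{(|u-n^{-1/2}x'b|\le c+n^{-1/2}ac)},\qquad v_0=1_{(|u|\le c)}.
\]

\begin{lemma} \label{lem:twosided}
For $p\in\{0,2\}$ and any integrable function $V$ of one observation,
\begin{align}
n^{1/2}\Pn zu(v-v_0)&=2c\f(c)M_{zz}\Pi b+\op, \label{odd}\\
n^{1/2}\Pn u^p(v-v_0)&=c^p\f(c)(2ac+\zeta_c'b)+\op, \label{even}\\
\Pn Vv&=\E Vv_0+\op. \label{lln}
\end{align}
\end{lemma}

\section{Conclusion and discussion} \label{sec:conclusion}

The expansion of trimmed 2SLS, uniformly in the cut-off, follows from a maximal
inequality for a random walk and a monotonicity argument. Neither step calls for a rate
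of convergence, which is why the higher moments and the derivatives of the densities can
be dispensed with.

We have used that the data are i.i.d.\ and that the initial estimators are
$n^{1/2}$-consistent. Both are assumed in every theorem of \S J3. The auxiliary theory
of \S J6 also allows predictable weights and normalized errors of order $n^{1/4-\eta}$
with $\eta<1/4$. We bypass that theory and do not reprove it in that generality.

\appendix

\section{Proofs of the empirical process results} \label{app:ep}

L\'evy's inequality states that partial sums $S_k$ of independent symmetric random
variables satisfy $\Prob(\max_{k\le n}|S_k|>t)\le2\Prob(|S_n|>t)$ for $t>0$. For
independent random signs $\varepsilon_i$ and constants $e_i$ it yields
\begin{equation} \label{levy}
\E\max_{k\le n}\Big(\sum_{i\le k}\varepsilon_ie_i\Big)^4
\le2\,\E\Big(\sum_{i\le n}\varepsilon_ie_i\Big)^4
\le6\Big(\sum_{i\le n}e_i^2\Big)^2.
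\end{equation}
Part $(c)$ of Lemma \ref{lem:walk}, which is needed only for Theorem \ref{thm:weak},
also uses the standard criterion for weak convergence (van der Vaart, 1998, Theorem
18.14). Bounded processes converge weakly in the uniform norm to a tight limit if their
finite-dimensional distributions converge and, for each $\epsilon>0$, the index set has
a finite partition on which the largest oscillation within a cell exceeds $\epsilon$
with probability at most $\epsilon$ for all large $n$.

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem:walk}}}]
We may assume $\E W^2=1$.

\emph{1. A fixed partition}. Fix an integer $N\ge1$. As $T$ has no atoms, there are
points $-\infty=t_0<\cdots<t_N=\infty$ with $\E W^21_{(t_{j-1}<T\le t_j)}=1/N$. By
dominated convergence,
\[
\delta_n=\max_j\E W^2|1_{(T_n\le t_j)}-1_{(T\le t_j)}|\to0.
\]
Together with the law of large numbers in $L^1$, this shows that
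$Q_j=\Pn W^21_{(t_{j-1}<T_n\le t_j)}$ tends to $1/N$ in $L^1$.

\emph{2. Oscillation within the cells}. Let
\[
\mathcal{R}_n(T_n)=\max_j\sup_{t_{j-1}\le t\le t_j}|\Fn(T_n,t)-\Fn(T_n,t_{j-1})|.
\]
By Jensen's inequality, $\E\mathcal{R}_n(T_n)$ does not decrease if the centring is
replaced by the average over an independent copy of the sample. The summands are then
symmetric, so they may be multiplied by independent random signs $\varepsilon_i$. The
triangle inequality gives $\E\mathcal{R}_n(T_n)\le2\,\E\max_jY_j$, where
\[
Y_j=\sup_{t_{j-1}\le t\le t_j}
\Big|n^{-1/2}\sum_{i=1}^n\varepsilon_iW_i1_{(t_{j-1}<T_{n,i}\le t)}\Big|.
\]
Condition on the data and sort the observations in cell $j$ by $T_{n,i}$. The sums in
$Y_j$ are then partial sums of one sequence, so \eqref{levy} gives
$\E(Y_j^4\mid\text{data})\le6Q_j^2$. Use $\max_jY_j\le(\sum_jY_j^4)^{1/4}$ and Jensen's
inequality twice to get
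\begin{equation} \label{osc}
\E\mathcal{R}_n(T_n)\le2\,\E\Big(6\sum_jQ_j^2\Big)^{1/4}
\le4\Big\{\E\Big(\sum_jQ_j^2\Big)^{1/2}\Big\}^{1/2}\to4N^{-1/4}.
\end{equation}
The limit holds because $(Q_1,\ldots,Q_N)$ converges in $L^1$ to a vector of length
$N^{-1/2}$. The bound applies in particular with $T_n=T$.

\emph{3. Conclusion}. Taking $N=1$ in \eqref{osc} proves $(a)$. At each $t_j$, the
difference in $(b)$ has mean zero and variance at most $\delta_n$. Hence
\[
\E\sup_t|\Fn(T_n,t)-\Fn(T,t)|
\le\E\mathcal{R}_n(T_n)+\E\mathcal{R}_n(T)+N\delta_n^{1/2}.
\]
Letting $n\to\infty$ and then $N\to\infty$ proves $(b)$. For $(c)$, the criterion above
holds by the central limit theorem and by \eqref{osc} with Markov's inequality. For
several choices of $W$, apply it on the disjoint union of the index sets.
\end{proof}

For the remaining proofs put $\epsilon_n=Bn^{-1/2}(1+\max_i|x_i|/c_+)$, so that
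\begin{equation} \label{shift}
n^{-1/2}(|a|c+|x_i'b|)\le c\,\epsilon_n
\qquad\text{for all } i\le n,\ |\theta|\le B,\ c\ge c_+.
\end{equation}
We have $\epsilon_n=\op$, since
$\Prob(\max_i|x_i|>\delta n^{1/2})\le\delta^{-2}\E|x|^21_{(|x|>\delta n^{1/2})}\to0$
for each $\delta>0$.

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem:onesided}}}]
\emph{1. Reduction to a monotone process}. On the event $\epsilon_n\le1/2$, the two
indicators differ only for observations with $u_i\ge c_+/2$. We may therefore replace
$u^p$ by $h(u)=u^p1_{(u\ge c_+/2)}\ge0$. By linearity we may take $w\ge0$. We may also
take all coordinates of $x$ to be nonnegative. To do so, replace $x$ by the vector
$(x^+,x^-)$ of positive and negative parts, $b$ by $(b,-b)$, and $B$ by $2B$. This
changes neither $x'b$ nor $|x|$, and $x$ remains a function of $(z,r)$. Now
\[
D_n(\theta,c)=n^{1/2}\Pn wh(u)\{1_{(u\le c+n^{-1/2}\Delta)}-1_{(u\le c)}\}
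\]
is nondecreasing in every coordinate of $\theta$. With $g(t)=h(t)\f(t|r)$, its proposed
limit is $\ell_c(\theta)=\E\{w\Delta g(c)\}$, which is linear in $\theta$.

\emph{2. The centred process at a fixed $\theta$}. Let $n$ be so large that
$n^{-1/2}|a|\le1/2$. The first indicator is $1_{(T_n\le c)}$, where
$T_n=(u-n^{-1/2}x'b)/(1+n^{-1/2}a)\to u$. The mark $W=wh(u)$ has
$\E W^2\le\E w^2\,\E u^{2p}<\infty$. Lemma \ref{lem:walk}$(b)$ gives
$\sup_c|D_n(\theta,c)-\E D_n(\theta,c)|=\op$.

\emph{3. The mean at a fixed $\theta$}. Put $t_s=c+sn^{-1/2}\Delta$ for $0\le s\le1$.
Conditioning on $(z,r)$ gives
\[
\E D_n(\theta,c)-\ell_c(\theta)=\E\int_0^1w\Delta\{g(t_s)-g(t_0)\}\,ds.
\]
Since $t_s\ge c/2-|x'b|$, we have $|\Delta|\le C(|t_s|+|x|)$. Also
$g(t)\le CH(1+|t|)^{-2}$ by the definitions of $h$ and $H$. Therefore
\begin{equation} \label{dominate}
w|\Delta|g(t_s)\le\frac{Cw(1+|x|)H}{1+|t_s|},
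\end{equation}
with $C$ independent of $n$, $c$, $s$. The numerator is integrable, because
$1+|x|\le C(1+|z|)(1+|r|)$ and $z$ is independent of $r$. Now let $c=c_n$ tend to a
limit in $[c_+,\infty]$. The integrand tends to zero almost surely: by continuity of $g$
on $(c_+/2,\infty)$ if the limit is finite, and by \eqref{dominate} if it is infinite.
Dominated convergence and compactness of $[c_+,\infty]$ give
$\sup_{c\ge c_+}|\E D_n(\theta,c)-\ell_c(\theta)|\to0$. Taking $s=0$ in \eqref{dominate}
shows also that the coefficients of $\ell_c$ are bounded in $c$.

\emph{4. Uniformity in $\theta$}. Given $\delta>0$, round each coordinate of $\theta$
down and up to a multiple of $\delta$, obtaining $\underline\theta$ and
$\overline\theta$. For $|\theta|\le B$ these points lie in a finite set $\Theta$.
Monotonicity gives $D_n(\underline\theta,c)\le D_n(\theta,c)\le D_n(\overline\theta,c)$,
whence
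\[
\sup_{|\theta|\le B}\sup_{c\ge c_+}|D_n(\theta,c)-\ell_c(\theta)|
\le\max_{\theta\in\Theta}\sup_{c\ge c_+}|D_n(\theta,c)-\ell_c(\theta)|+C\delta.
\]
The maximum is $\op$ by items 2 and 3, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{lem:twosided}}}]
For $n>B^2$,
\[
v=1_{(u\le c+n^{-1/2}(ac+x'b))}+1_{(-u\le c+n^{-1/2}(ac-x'b))}-1.
\]
Assumption \ref{ass} is unchanged when $u$ is replaced by $-u$. Apply Lemma
\ref{lem:onesided} to $(u,b)$ and to $(-u,-b)$ to obtain
\[
n^{1/2}\Pn wu^p(v-v_0)
=c^p\,\E\big[w\{(ac+x'b)\f(c|r)+(-1)^p(ac-x'b)\f(-c|r)\}\big]+\op.
\]
Insert $x=\Pi'z+r$, and use $\E z=0$, the independence of $z$ and $r$, and
$\f(-c)=\f(c)$. Taking $p=1$ with $w$ a coordinate of $z$ gives \eqref{odd}. Taking
$p\in\{0,2\}$ with $w=1$ gives \eqref{even}.

For \eqref{lln} we may assume that $V$ is real and nonnegative. The nondecreasing
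functions $G_n(t)=\Pn V1_{(|u|\le t)}$ converge in probability at each $t\in[0,\infty]$
to the continuous function $G(t)=\E V1_{(|u|\le t)}$. Comparison with a finite grid, as
in item 4 above, makes the convergence uniform. By \eqref{shift}, when $\epsilon_n<1$,
\[
G_n(c-c\epsilon_n)\le\Pn Vv\le G_n(c+c\epsilon_n).
\]
Both bounds are $G(c)+\op$ uniformly in $c$, because $s\mapsto G(\exp s)$ is bounded,
monotone and continuous, and hence uniformly continuous.
\end{proof}

\section{Proofs of the main results} \label{app:main}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:onestep}}}]
Dividing $y$ by $\sigma$ divides $\theta$, $\theta^\dagger$ and the kernels by $\sigma$
and leaves the coefficients unchanged. So let $\sigma=1$. All orders below are uniform
in $|\theta|\le B$ and $c\ge c_+$.

\emph{1. Coefficients and kernels}. The coefficients are bounded, since
$\psi_c\ge\psi_{c_+}>0$, $1\ge\tau_c\ge\tau_{c_+}>0$, $|\omega_c|\le\E|ru|$,
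$c^4\f(c)\le\E H$ and $c^4\f(c)|\zeta_c|\le2\,\E(|r|H)$. As $\E zuv_0=0$ and
$\E(u^2-\varsigma_c^2)v_0=0$, the kernels are $\Op$ by Lemma \ref{lem:walk}$(a)$, applied
with $T=|u|$ and with $W$ equal to $1$, $u^2$ and the coordinates of $zu$.

\emph{2. The first stage}. Let $S=\Pn zz'v$. By \eqref{lln}, $S=\psi_cM_{zz}+\op$ and
$\Pn zx'v=\psi_cM_{zz}\Pi+\op$. Hence $\Pi^\dagger=\Pi+\op$ and
$(\Pi^\dagger)'S\Pi^\dagger=\psi_cM+\op$. Also $\Pn v=\psi_c+\op$. In particular, all
inverses in \eqref{update} exist with probability tending to one.

\emph{3. The coefficient}. Since $\Pn zyv=S\Pi^\dagger\beta+\Pn zuv$, we have
\begin{equation} \label{bidentity}
b^\dagger=\{(\Pi^\dagger)'S\Pi^\dagger\}^{-1}(\Pi^\dagger)'\,n^{1/2}\Pn zuv.
\end{equation}
By \eqref{odd} and items 1 and 2, this equals $\psi_c^{-1}\{K_n(c)+2c\f(c)b\}+\op$,
which is \eqref{bstep}.

\emph{4. The scale}. Expanding the square in \eqref{update} gives
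\begin{multline} \label{aidentity}
\varsigma_c^2(\Pn v)\,a^\dagger(2+n^{-1/2}a^\dagger)\\
=n^{1/2}\Pn(u^2-\varsigma_c^2)v-2(\Pn xuv)'b^\dagger
+n^{-1/2}(b^\dagger)'(\Pn xx'v)b^\dagger.
\end{multline}
By \eqref{even}, \eqref{lln} and $\E xuv_0=\omega_c$, the right side is
\[
2L_n(c)+(c^2-\varsigma_c^2)\f(c)(2ac+\zeta_c'b)-2\omega_c'b^\dagger+\op=\Op.
\]
On the left, $\varsigma_c^2\Pn v=\tau_c+\op$, and $2+n^{-1/2}a^\dagger\ge1$ because the
scale estimate is nonnegative. Thus $a^\dagger=\Op$ and the left side is
$2\tau_ca^\dagger+\op$. Divide by $2\tau_c$ and insert \eqref{bstep} to obtain
\eqref{astep}.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:iteration}}}]
Let $\overline m\le\infty$ be such that
$C_0=\sup_{c\ge c_+}\sum_{l=0}^{\overline m}|\Gamma_c^l|$ is finite. Every finite
$\overline m$ qualifies. So does $\overline m=\infty$ under \eqref{contraction}, because
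\eqref{powers} gives $|\Gamma_c^l|\le q^l+Clq^{l-1}$.

Given $\epsilon>0$, choose $A$ so that
$\sup_c\{|\widehat\theta_c^{(0)}|+|\Lambda_n(c)|\}\le A$ with probability at least
$1-\epsilon$ for large $n$. Put $B=C_0(A+1)$. By Theorem \ref{thm:onestep}, the supremum
$R_n$ of $|\theta^\dagger-\Gamma_c\theta-\Lambda_n(c)|$ over $|\theta|\le B$, $c\ge c_+$
is $\op$. If $m\le\overline m$ and the iterates before step $m$ have norm at most $B$,
then
\[
\Big|\widehat\theta_c^{(m)}-\Gamma_c^m\widehat\theta_c^{(0)}
-\sum_{l=0}^{m-1}\Gamma_c^l\Lambda_n(c)\Big|\le C_0R_n.
\]
On the event that the bound $A$ holds and $R_n\le1$, it follows that
$|\widehat\theta_c^{(m)}|\le C_0A+C_0=B$. By induction, both inequalities hold on this
event for all $m\le\overline m$ and $c\ge c_+$. This proves boundedness and
\eqref{mstep}, and Theorem \ref{thm:onestep} then gives the claim about
$\widehat\Pi_c^{(m)}$.

Under \eqref{contraction}, we can rewrite \eqref{mstep} as
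$\widehat\theta_c^{(m)}-\widehat\theta_c^{(*)}
=\Gamma_c^m(\widehat\theta_c^{(0)}-\widehat\theta_c^{(*)})+\op$, uniformly in $m$ and
$c$. The last claim follows since $\sup_c|\Gamma_c^m|\to0$.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:weak}}}]
\emph{1. Robustified 2SLS}. The identities \eqref{bidentity}, \eqref{aidentity} hold for
ordinary 2SLS with $v=1$ and $\varsigma_c=1$. The law of large numbers and the central
limit theorem give $n^{1/2}(\widetilde\beta-\beta)=K_n(\infty)+\op$ and
$n^{1/2}(\widetilde\sigma-\sigma)=\Op$. Then \eqref{linear} is the first block of
\eqref{mstep}.

\emph{2. Saturated 2SLS}. Let $\theta_1$, $\theta_2$ be the errors of the two half-sample
estimators, multiplied by $n^{1/2}$. By item 1 they are $\Op$, and
$(b_1+b_2)/2=K_n(\infty)+\op$. Apply Lemma \ref{lem:twosided} to each half and average.
As the leading terms in \eqref{odd}, \eqref{even} are linear in $\theta$, the indicators
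of the first update satisfy \eqref{odd}--\eqref{lln} with $\theta=(\theta_1+\theta_2)/2$.
The proof of Theorem \ref{thm:onestep} uses no other property of $v$, so \eqref{bstep}
and \eqref{astep} hold with this $\theta$. This gives \eqref{linear} for $m=1$. Theorem
\ref{thm:iteration}, started at the first update, gives it for all $m$.

\emph{3. Limits}. Up to a uniform $\op$ term, each process in the theorem has the form
$\alpha_cK_n(\infty)+\gamma_cK_n(c)$, with bounded deterministic $\alpha_c$ and
$\gamma_c>0$. This is a continuous linear function of $K_n$, so it has a Gaussian weak
limit by Lemma \ref{lem:walk}$(c)$. Its variance is $\mathsf{V}_c(\alpha_c,\gamma_c)$,
because $\E K_n(c)K_n(d)'=\tau_{\min(c,d)}\sigma^2M^{-1}$ and $\tau_\infty=1$. The scalar
factor in $\mathsf{V}_c(\alpha,\gamma)$ equals
$(1-\tau_c)\alpha^2+\tau_c(\alpha+\gamma)^2$, which is positive since $0<\tau_c<1$ and
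$\gamma>0$. The $\chi^2$ limit follows. The estimators of $\sigma^2$ and $M$ are
consistent by Theorem \ref{thm:iteration} and item 2 of the proof of Theorem
\ref{thm:onestep}, uniformly in $m$ under \eqref{contraction}.
\end{proof}

\section{Comparison of the assumptions} \label{app:assumptions}

The proofs above do not depend on this appendix.

\begin{proof}[\textnormal{\textbf{Proof of Remark \ref{rem:assumptions}}}]
Only $\E u^4<\infty$ and the bound on $H$ are not stated in \S J2.1 or Assumption J3.1.
The exponent $e$ in that assumption is at least $9$. Its part $(i)$ therefore gives
$\f(t)=\mathrm{O}(|t|^{-9})$, so $\E u^4<\infty$. Its part $(iii)$ states that
\begin{equation} \label{original}
|(1+t)t^{e-2}\f(t|r)+t^{e-1}\dot{\f}(t|r)|\le C\qquad\text{for all } t, r,
\end{equation}
where the dot is the derivative in $t$. Put $G(t)=t\exp(t)\f(t|r)$ and $d=c_+/2$. Then
\eqref{original} implies $|\dot G(t)|\le C\exp(t)|t|^{-3}$ for $|t|\ge d$. Since
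$\f(\cdot|r)$ is a density, $G$ tends to zero along some sequence $t\to-\infty$, and
$\f(t_0|r)\le1$ at some $t_0\in[d,d+1]$. Integrate $\dot G$ from $-\infty$ when $t\le-d$,
and from $t_0$ when $t\ge d$. In both cases $|G(t)|\le C\exp(t)|t|^{-3}$, with $C$
independent of $r$. This says that $H\le C$.

If $(u,r)$ is nonsingular normal, then $\f(\cdot|r)$ is normal with a constant variance
and a mean that is linear in $r$. Hence $H\le C(1+|r|^4)$. If $u$ and $r$ are correlated,
then for any $t$ we can choose $r$ so that this mean equals $t$. The left side of
\eqref{original} is then a fixed multiple of $|(1+t)t^{e-2}|$, which is unbounded.
\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Remark \ref{rem:contraction}}}]
\emph{1. Sufficient conditions}. By Assumption \ref{ass}$(iii)$, $\rho_c$ and $\lambda_c$
are continuous on $[c_+,\infty)$ and vanish at infinity. So \eqref{contraction} holds for
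large $c_+$, and in general it suffices to check it at each $c$. Suppose that $\f$ is
continuously differentiable and $k(t)=t\dot{\f}(t)/\f(t)$ is strictly decreasing on
$[0,\infty)$, as it is for normal and $t$ densities. Conditions of this kind go back to
Johansen and Nielsen (2013). Since $k(0)=0$, the density is strictly decreasing on
$[0,\infty)$, and so $\rho_c<1$. Let $U$ have density $2\f/\psi_c$ on $[0,c]$.
Integration by parts gives $\E k(U)=\rho_c-1$ and
$\E U^2k(U)=c^2\rho_c-3\varsigma_c^2$. Thus
$2\varsigma_c^2(\lambda_c-1)=\mathsf{Cov}\{U^2,k(U)\}<0$.

\emph{2. A counterexample}. Let $d_x=\Pi=\sigma=1$ and let $z$ be standard normal. Let
$\f$ be the equal mixture of the $\mathsf{N}(4/5,9/25)$ and $\mathsf{N}(-4/5,9/25)$
densities. Give $(u,r)$ the density $\f(t)\varphi(s)(1+\frac12\tanh t\tanh s)$, where
$\varphi$ is the standard normal density. All densities are smooth and positive, and
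$\f(t|r)$ and its derivative have Gaussian tails uniformly in $r$. So Assumption J3.1
holds for Robustified 2SLS with $\eta=1/4$.

The derivative $\dot{\f}(t)$ has the sign of $\frac45\tanh(20t/9)-t$. This function is
concave on $[0,\infty)$, zero at $0$ and positive at $1/2$. Hence $\f$ is strictly
increasing on $[0,1/2]$, and $\rho_c>1$ at $c=1/2$. By Theorem \ref{thm:weak}, for each
fixed $m$ the limit of $n^{1/2}(\widehat\beta_c^{(m)}-\beta)$ is normal with variance at
least $\rho_c^{2m}$. For every $B$, therefore,
\[
\lim_{m\to\infty}\lim_{n\to\infty}
\Prob\{n^{1/2}|\widehat\beta_c^{(m)}-\beta|>B\}=1.
\]
This contradicts the conclusion of Theorem J3.3. It also contradicts that of Theorem
J3.5, since $K_n(c)/\{\psi_c-2c\f(c)\}=\Op$ at $c=1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANRR} Acemoglu, D., Naidu, S., Restrepo, P. and Robinson, J. A. (2019).
Democracy does cause growth. \emph{Journal of Political Economy} 127, 47--100.

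\bibitem{BJN} Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2019). The analysis of
marked and weighted empirical processes of estimated residuals. Economics Paper
2019-W03, Nuffield College, Oxford.

\bibitem{Bickel} Bickel, P. J. (1975). One-step Huber estimates in the linear model.
\emph{Journal of the American Statistical Association} 70, 428--434.

\bibitem{Jiao} Jiao, X. (2026). A simple robust procedure in instrumental variables
regression. arXiv:2607.26960.

\bibitem{JiaoNielsen} Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated
1-step Huber-skip M-estimators with varying cut-offs. In \emph{Analytical Methods in
Statistics}, Springer Proceedings in Mathematics \& Statistics 193.

\bibitem{JN09} Johansen, S. and Nielsen, B. (2009). An analysis of the indicator
saturation estimator as a robust regression estimator. In \emph{The Methodology and
Practice of Econometrics}. Oxford University Press.

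\bibitem{JN13} Johansen, S. and Nielsen, B. (2013). Outlier detection in regression
using an iterated one-step approximation to the Huber-skip estimator.
\emph{Econometrics} 1, 53--70.

\bibitem{JN16} Johansen, S. and Nielsen, B. (2016). Analysis of the Forward Search using
some new results for martingales and empirical processes. \emph{Bernoulli} 22,
1131--1183.

\bibitem{Jur} Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in
regression parameter. \emph{Annals of Mathematical Statistics} 40, 1889--1900.

\bibitem{Kaji} Kaji, T. (2019). Asymptotic theory of $L$-statistics and integrable
empirical processes. arXiv:1910.07572.

\bibitem{Koul} Koul, H. L. (2002). \emph{Weighted Empirical Processes in Dynamic
Nonlinear Models}, 2nd edition. Springer.

\bibitem{KO} Koul, H. L. and Ossiander, M. (1994). Weak convergence of randomly weighted
dependent residual empiricals with applications to autoregression. \emph{Annals of
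Statistics} 22, 540--562.

\bibitem{MZ} Marcus, M. B. and Zinn, J. (1984). The bounded law of the iterated logarithm
for the weighted empirical distribution process in the non-i.i.d.\ case. \emph{Annals of
Probability} 12, 335--360.

\bibitem{Stute} Stute, W. (1997). Nonparametric model checks for regression.
\emph{Annals of Statistics} 25, 613--641.

\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem{vdVW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence
and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
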